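# The Exact Price of Scalar Annealing in the Kushner-Stratonovich Monte Carlo Filter for Linear Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Kushner-Stratonovich (KS) Monte Carlo filter of Sarkar et al. moves all particles with one gain, scaled by an annealing parameter, and does not perturb the observations. We determine how accurate the choice of this parameter can make the filter. The setting is linear Gaussian with $q$ observation channels, in the limit of a small time step and a large ensemble. The schedule may be any bounded, centred function of time and the current standardized innovation. Among non-negative scalar schedules, the least worst-case ratio of the integrated mean square error to that of the Kalman-Bucy filter is an explicit constant $\rho_q$, with $\rho_1\approx1.061$, $\rho_4=e/2$ and $\rho_q/\sqrt q\to0.371\ldots$ It is attained by a factor of positive-part James-Stein form, which also makes the ensemble covariance equal to the true error covariance. The lower bound holds already for the identification of a constant parameter, and there it holds for every ensemble size. The exact ratio is also found for data-independent, signed, channel-wise and matrix-valued schedules.

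## 1. Introduction

A stochastic filter estimates a hidden process from a noisy record of observations. The benchmark on which its loss of accuracy can be measured exactly is the linear Gaussian model

$$dX_t=AX_t\,dt+f\,dB_t,\qquad X_0\sim\mathcal N(m_0,P_0),\quad P_0\succ0, \tag{1.1}$$

$$dY_t=HX_t\,dt+dW_t. \tag{1.2}$$

Here $X_t\in\mathbb R^n$ and $Y_t\in\mathbb R^q$, while $B$ and $W$ are standard Brownian motions, independent of each other and of $X_0$. With $Q=ff^T$, the error covariance $\Pi_t$ of the optimal filter [2] solves

$$\dot\Pi=A\Pi+\Pi A^T+Q-\Pi H^TH\Pi,\qquad \Pi_0=P_0. \tag{1.3}$$

Weighted particle filters degenerate in high dimension [3]. To avoid weights, Sarkar, Chowdhury, Venugopal, Vasu and Roy [1] proposed an additive update modelled on the KS equation; see also [4]. Each particle is corrected by a common gain times its own innovation. The correction is iterated, with the gain multiplied by a scalar $1+\beta_k$. The experiments in [1] use constants $\beta_k$ found by trial, and the authors suggest that a larger observation error should call for a larger $\beta_1$. Their a-priori error bound accounts for the iterations through a Hellinger distance, and does not say what the best schedule can achieve.

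It is well known that a common gain applied to unperturbed observations shrinks an ensemble too quickly [5]. The established remedies change the update. They perturb the observations [5], or use different gains for the mean and for the deviations from it [6, 7]. The resulting filters are exact for (1.1)–(1.2) in the large-ensemble, small-step limit; see [8] for their theory and [9] for a family containing them.

Innovation-dependent corrections have been used for other purposes: stability [10], robustness to outliers [11, 12, 13], and saving communication by discarding small innovations [14]. The closest of these works is that of Reimann and Reich [13]. They rescale the observation precision by a function of the innovation, and bound its mean in terms of the observation dimension. Their ensemble versions still use perturbations or square roots. We know of no earlier work that optimizes an innovation-dependent multiplier in the unperturbed common-gain update, or that gives a lower bound over all such multipliers.

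We solve this optimization problem exactly for (1.1)–(1.2). A multiplier that grows with the innovation strengthens the feedback on the mean more than it contracts the ensemble. This cures the excessive shrinkage, but it injects noise. The best compromise has the form of the positive-part James-Stein factor [15, 16]. Its cost is about six per cent with one channel and is of order $\sqrt q$ with $q$ channels. A log-determinant inequality shows that no other non-negative scalar schedule has a better worst case, even one that varies in time and depends on the direction of the innovation. The aim is to locate the limit of the method of [1]; no advantage over the filters of [5–7] is claimed.

Section 2 defines the schedules and states three theorems. Section 3 works out some examples, and Section 4 lists what remains open. All proofs are in Appendix I.

## 2. Methodology

Fix a horizon $T$ and put $t_i=i\Delta t$. The initial particles $\hat X_0^{(j)}$, $j=1,\dots,N$, are independent draws from the prior, independent of the signal and the noises. Sample covariances are normalized by $1/N$.

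*Prediction*

With independent Brownian motions $B^{(j)}$, set

$$x_0^{(j)}=(I+A\Delta t)\hat X_i^{(j)}+f\Delta B_i^{(j)},\qquad \xi_i=\frac{\Delta Y_i-H\bar x_0\Delta t}{\sqrt{\Delta t}}. \tag{2.1}$$

The bar denotes the ensemble mean, and $\Delta Y_i=Y_{t_{i+1}}-Y_{t_i}$. We call $\xi_i$ the standardized innovation.

*Iterated updates*

Let $c_k$ be the sample covariance of the points $x_k^{(j)}$. For $k=0,\dots,\kappa-1$, set

$$x_{k+1}^{(j)}=x_{r(k)}^{(j)}+c_kH^TG_k(t_i,\xi_i)\big(\Delta Y_i-Hx_k^{(j)}\Delta t\big), \tag{2.2}$$

and finish with $\hat X_{i+1}^{(j)}=x_\kappa^{(j)}$. The indices $r(k)\in\{0,\dots,k\}$ are fixed, and each $G_k$ is a $q\times q$ matrix. The updates (2.3a), (2.3b) and (2.4b) of [1] have $G_k=(1+\beta_k)I$, with $r(k)$ equal to $0$, $\min(k,1)$ and $k$ respectively. The pseudo-code of [1] combines the last two.

The *schedule* is the net multiplier $G=S_\kappa$, where $S_0=0$ and $S_{k+1}=S_{r(k)}+G_k$. It is *scalar* if $G=gI$. For $\zeta\sim\mathcal N(0,I_q)$ and $G=G(t,\zeta)$, define

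$$M(t)=\mathbb E\,G,\qquad \mu(t)=\mathbb E\,[G\zeta\zeta^T],\qquad V(t)=\mathbb E\,[G\zeta\zeta^TG^T]. \tag{2.3}$$

When these matrices are multiples of $I$, the same letters denote the multiples.

The schedule is *admissible* if the following conditions hold.

- Each $G_k$ is bounded, Borel and continuous in $t$. Neither the $G_k$ nor $\kappa$ depends on $\Delta t$ or $N$.
- The schedule is centred: $\mathbb E[G(t,\zeta)\zeta]=0$.
- $M+M^T\succeq0$.

Every even function of $\xi$ is centred. The condition excludes a spurious drift of order $\Delta t^{-1/2}$ in the mean. The constant schedules used in [1] are admissible, with $g\ge1$. The line search for $\beta_1$ mentioned there as an alternative gives values of order $1/\Delta t$ and is not covered.

*The limiting filter*

Let $C_i$ be the sample covariance of the particles $\hat X_i^{(j)}$, and let $D_i$ be their mean minus $X_{t_i}$. We let $\Delta t\to0$ in one of two regimes:

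- **(i)** $N\to\infty$ simultaneously, at any rate;
- **(ii)** $f=0$ and $N$ is fixed, conditionally on the initial ensemble.

***Proposition 1***: For an admissible schedule, in either regime, the piecewise constant interpolation of $(D_i,C_i)$ converges in law on $[0,T]$ to a continuous process $(D_t,C_t)$. The matrix $C_t$ is deterministic. Together with $\Sigma_t=\mathbb E D_tD_t^T$, it solves

$$\dot C=AC+CA^T+Q-CH^T(M+M^T)HC, \tag{2.4}$$

$$\dot\Sigma=(A-CH^T\mu H)\Sigma+\Sigma(A-CH^T\mu H)^T+Q+CH^TVHC. \tag{2.5}$$

In regime (i), $C_0=\Sigma_0=P_0$. In regime (ii), $C_0$ is the initial sample covariance and $\Sigma_0\succeq P_0$.

Thus $M$ governs the contraction of the ensemble, $\mu$ the feedback on its mean, and $V$ the injected noise. For a smooth radial $g$, Gaussian integration by parts gives $\mu-M=q^{-1}\mathbb E[\zeta\cdot\nabla g(\zeta)]$. This is how dependence on the innovation separates the first two effects.

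The losses to be compared are

$$\mathcal L=\int_0^T\operatorname{tr}\Sigma_t\,dt,\qquad \mathcal L^*=\int_0^T\operatorname{tr}\Pi_t\,dt.$$

In regime (ii), $\mathcal L$ is also averaged over the initial ensemble. By Fatou's lemma, a lower bound on $\mathcal L$ also bounds the lower limit of the integrated mean square error of the algorithm. Upper bounds refer to the limit law.

The *price* of a class of admissible schedules is

$$\inf_{G\text{ in the class}}\ \sup_{\text{models}}\ \mathcal L/\mathcal L^*.$$

It is computed in regime (i), with $T$ and $q$ fixed. The supremum runs over all models (1.1)–(1.2), of any state dimension.

*The optimal schedule*

Put $R=|\zeta|^2/q$. By Lemma 2 below, there is a unique $\tau_q\in(0,1)$ satisfying

$$\mathbb E(R-\tau_q)_+=(2-\tau_q)\,\mathbb E(1-\tau_q/R)_+. \tag{2.6}$$

Define

$$g_*(\xi)=\Big(1-\frac{q\tau_q}{|\xi|^2}\Big)_+,\qquad \rho_q=\frac1{2\,\mathbb E g_*(\zeta)}. \tag{2.7}$$

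The corresponding filter needs no inner iteration. Each time step runs as follows.

1. Predict the particles and compute $\xi_i$ by (2.1).
2. If $|\xi_i|^2\le q\tau_q$, keep the predicted particles.
3. Otherwise apply (2.2) once, with $G_0=g_*(\xi_i)I$.

In the notation of [1] this is an under-relaxation, with $-1\le\beta<0$.

The lower bounds use the *test model*

$$n=q,\qquad A=aI\ \ (a\ge0),\qquad f=0,\qquad H=I,\qquad P_0=pI. \tag{2.8}$$

For $a=0$ this is the identification of a constant vector. With $s(t)=p\int_0^te^{2au}du$, equation (1.3) gives $\Pi_t=\dot s(1+s)^{-1}I$. Hence $\mathcal L^*=q\log(1+s(T))$.

***Theorem 1***: Let $q\ge1$.

(a) With the schedule $g_*$, in regime (i), every model (1.1)–(1.2) satisfies

$$\Sigma_t=C_t\preceq\rho_q\Pi_t\qquad\text{for all }t.$$

(b) Let $g\ge0$ be an admissible scalar schedule with $\mathbb Eg(t,\zeta)\le\Gamma$ on $[0,T]$. In the test model, in regime (i) and for every $N$ in regime (ii),

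$$\mathcal L\ \ge\ \rho_q\,\mathcal L^*-\frac{q\rho_q}{1-\tau_q}\log\big(\rho_q(1+2q\Gamma)\big). \tag{2.9}$$

(c) The price of non-negative scalar schedules is $\rho_q$, and $\rho_q>1$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Then

$$\lim_{q\to\infty}\frac{\rho_q}{\sqrt q}=\frac{z_*}{2\sqrt2\,\Phi(z_*)}\approx0.371,$$

where $z_*\approx0.840$ is the positive root of $(1-z^2)\Phi(z)=z\varphi(z)$.

The last term of (2.9) does not depend on $N$, $T$, $a$ or $p$. In particular, for $a>0$, a schedule that stays bounded for all time has long-run average error at least $\rho_q$ times the optimum. This holds even if the schedule is tuned to the model.

The next theorem shows which restrictions on the multiplier are responsible for the price.

***Theorem 2***: The prices of the following classes of admissible schedules are as shown.

| | Class | Price |
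|---|---|---|
| (a) | scalar, non-negative, depending on time only | $\infty$ |
| (b) | scalar, of either sign | $\max\{1,\ \tfrac12(1+\sqrt{q/2})\}$ |
| (c) | diagonal, with non-negative entries | $\rho_1$, for every $q$ |
| (d) | symmetric positive semidefinite, $q\ge2$ | $1$ |

In case (d), $\Sigma_t=C_t=\Pi_t$ in every model for

$$G(\xi)=\frac{\xi\xi^T}{|\xi|^2}+\frac{q-2}{2(q-1)}\Big(I-\frac{\xi\xi^T}{|\xi|^2}\Big). \tag{2.10}$$

Row (a) contains the constant schedules of [1]. By row (b), signed scalar schedules can approach optimality exactly when $q\le2$. This is the same threshold as in Stein's phenomenon [15], and it arises from the finiteness of $\mathbb E|\zeta|^{-2}$ for $q\ge3$.

One may also ask whether memory helps. The last theorem concerns the limiting dynamics for the static test model, with a radial schedule chosen afresh at each instant from the whole past.

***Theorem 3***: Let $q\ge3$. Let $\tilde W$ be a $q$-dimensional Brownian motion in some filtration, and suppose

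$$d\lambda_t=-2M_t\lambda_t^2\,dt,\qquad dD_t=-\lambda_t\mu_tD_t\,dt+\lambda_t\sqrt{V_t}\,d\tilde W_t,$$

with $\lambda_0=p$ and $D_0\sim\mathcal N(0,pI)$. Assume that $(M_t,\mu_t,V_t)$ is progressively measurable and always equals the triple (2.3) of some radial function with values in $[0,\Gamma]$. Then $\int_0^T\mathbb E|D_t|^2dt$ is at least $1-2/q$ times the right-hand side of (2.9) for $a=0$.

For radial schedules, memory therefore cannot improve even the leading constant as $q\to\infty$.

## 3. Illustrations

The figures below come from explicit formulas. No simulation is involved.

### 3.1 Example 1: A Few Observation Channels

Let $M$ and $\mu$ be the moments of $(1-\tau/R)_+$, so that (2.6) reads $\mu=(2-\tau)M$.

| $q$ | $M$ | $\mu$ | $\tau_q$ | $\rho_q$ |
|---|---|---|---|---|
| 1 | $2(1+\tau)\Phi(-\sqrt\tau)-2\sqrt\tau\varphi(\sqrt\tau)$ | $4\Phi(-\sqrt\tau)-M$ | $\approx0.191$ | $\approx1.061$ |
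| 2 | $e^{-\tau}-\tau\int_\tau^\infty r^{-1}e^{-r}dr$ | $e^{-\tau}$ | $\approx0.349$ | $\approx1.170$ |
| 4 | $e^{-2\tau}$ | $(1+\tau)e^{-2\tau}$ | $1/2$ | $e/2$ |

### 3.2 Example 2: Identification of a Constant

Take (2.8) with $q=1$ and $a=0$, in regime (i). The optimal error is $\Pi_t=p/(1+pt)\sim1/t$. For any constant $g>0$, equations (2.4)–(2.5) give

$$C_t=\frac p{1+2gpt},\qquad \Sigma_t=C_t\Big(1+\frac g2\log(1+2gpt)\Big)\sim\frac{\log t}{4t}.$$

Whatever constants $\beta_k\ge0$ are used, the gain $gC_t$ behaves like $1/(2t)$. This is the critical step of stochastic approximation, at which the logarithmic loss is classical [17]. The schedule $g_*$ gives instead $\Sigma_t=C_t=p/(1+pt/\rho_1)\sim\rho_1/t$.

The dependence on $\Gamma$ in (2.9) cannot be dropped. The model-dependent schedule $g(t)=1+pt$ gives $gC_t=\Pi_t$, and hence $\Sigma_t=\Pi_t$. It has $\Gamma=1+pT$.

### 3.3 Example 3: Planar Target Tracking

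Consider a constant-velocity target driven by white noise, as in [1], but with its two Cartesian coordinates observed. Then $q=2$. In regime (i), the schedule $g_*$ is within a factor $\rho_2$ of optimal at all times. Annealing each coordinate separately improves this guarantee to $\rho_1$.

The schedule (2.10) reduces to $G=\xi\xi^T/|\xi|^2$ and is optimal. Since $G\xi=\xi$, the mean receives the usual correction. The deviations from the mean are corrected only through their observed component along $\xi$, which halves their average rate of contraction.

## 4. Conclusions

For linear Gaussian models, in the limit considered, the reach of scalar annealing in the KS filter is now known exactly. Schedules that ignore the data have no finite guarantee. Letting the multiplier depend on the observation error, as suggested in [1], gives the guarantee $\rho_q$, and no admissible non-negative scalar schedule gives a better one. The growth like $\sqrt q$ comes from using one scalar for all channels, since one scalar per channel removes it.

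The lower bound carries over to bounded smooth observation functions, as shown in the remark ending Appendix I. We have not proved upper bounds for nonlinear models, nor convergence of the moments of the discrete algorithm. Multipliers that diverge as $\Delta t\to0$, and the exact price of schedules with memory, remain open.

## Appendix I

**Proof of Proposition 1**

*Reduction to one gain.* By induction on $k$,

$$x_k^{(j)}=x_0^{(j)}+K_k\big(\Delta Y_i-Hx_0^{(j)}\Delta t\big),$$

where $K_0=0$ and

$$c_k=(I-\Delta tK_kH)c_0(I-\Delta tK_kH)^T,\qquad K_{k+1}=K_{r(k)}+c_kH^TG_k(I-\Delta tHK_k).$$

Thus $K=K_\kappa$ is a polynomial in $\Delta t$, $c_0$ and the $G_k$. Its value at $\Delta t=0$ is $c_0H^TG(t_i,\xi_i)$. Moreover,

$$D_{i+1}=\bar x_0-X_{t_{i+1}}+\sqrt{\Delta t}\,K\xi_i,\qquad C_{i+1}=(I-\Delta tKH)c_0(I-\Delta tKH)^T. \tag{A1}$$

*Local moments.* Let $\mathcal F_i$ be generated by the initial data and all noises up to $t_i$. Let $\mathcal G_i$ contain in addition the paths of $B$ and the $B^{(j)}$ up to $t_{i+1}$. Put $U_i=(t_i,X_{t_i},D_i,C_i)$. We write $O(h)$ for a variable whose conditional $L^m$ norm given $\mathcal F_i$ is at most a constant times $h$, for each finite $m$. The constant is uniform in $i$, in $N$, and for $U_i$ in a bounded set.

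The prediction step gives

$$\bar x_0-X_{t_{i+1}}=D_i+AD_i\Delta t+f(\overline{\Delta B}_i-\Delta B_i)+O(\Delta t^{3/2}),$$

$$c_0=C_i+\big(AC_i+C_iA^T+(1-N^{-1})Q\big)\Delta t+\nu_i+O(\Delta t^2).$$

Here $\overline{\Delta B}_i$ is the mean of the $\Delta B_i^{(j)}$. The term $\nu_i$ consists of the Gaussian cross term between deviations and noises, and the centred sample covariance of the noises. It has conditional mean zero, is $O(\sqrt{\Delta t/N})$, and vanishes if $f=0$.

Given $\mathcal G_i$, the vector $\xi_i$ has law $\mathcal N(\delta_i,I)$, where

$$\delta_i=\Delta t^{-1/2}H\int_{t_i}^{t_{i+1}}(X_u-\bar x_0)\,du=-\sqrt{\Delta t}\,HD_i+O(\Delta t).$$

For a Borel function $\psi$ of at most quadratic growth, differentiation of the Gaussian density gives

$$\big|\mathbb E\psi(\zeta+\delta)-\mathbb E\psi(\zeta)-\mathbb E[\psi(\zeta)\zeta^T]\delta\big|\le\text{const}\cdot|\delta|^2(1+|\delta|^2).$$

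Using the centring condition, we obtain

$$\mathbb E[G\xi_i\mid\mathcal G_i]=-\sqrt{\Delta t}\,\mu HD_i+O(\Delta t),$$

$$\mathbb E[G\mid\mathcal G_i]=M+O(\sqrt{\Delta t}),\qquad \mathbb E[G\xi_i\xi_i^TG^T\mid\mathcal G_i]=V+O(\sqrt{\Delta t}).$$

By the first of these, $\sqrt{\Delta t}K\xi_i$ has mean $O(\Delta t)$ given $\mathcal G_i$. Its covariance with the increments of $B$ and $\overline B$ is therefore $O(\Delta t^{3/2})$.

Substitute these estimates in (A1). In either regime, the conditional mean and covariance of $U_{i+1}-U_i$ equal $\Delta t$ times the drift and diffusion matrix of the system formed by (1.1), (2.4) and

$$dD=(A-CH^T\mu H)D\,dt-f\,dB+CH^TV^{1/2}d\tilde W, \tag{A2}$$

up to $o(\Delta t)$, uniformly on bounded sets. Here $\tilde W$ is an independent Brownian motion. The conditional fourth moments of the increments are $O(\Delta t^2)$.

*Passage to the limit.* We use the diffusion approximation theorem [18, Ch. 7, Theorem 4.1]. It gives convergence in law under these three moment conditions, provided that the initial laws converge, the limiting coefficients are continuous, and the limiting martingale problem is well posed.

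The initial laws converge by the law of large numbers in regime (i), and are fixed in regime (ii). In the latter case, $\Sigma_0=P_0+\mathbb ED_0\,(\mathbb ED_0)^T$. The moments (2.3) are continuous in $t$ by dominated convergence, and we extend them by constants outside $[0,T]$.

For well-posedness, replace $C$ in the coefficients by its positive part $C_+$. This changes nothing on positive semidefinite matrices, where both the algorithm and the Riccati solution remain. With $S=H^T(M+M^T)H\succeq0$, we have $\operatorname{tr}(CC_+SC_+)\ge0$. So the locally Lipschitz equation for $C$ does not explode. Given $C$, the equations for $(X,D)$ are linear. The theorem applies, and Itô's formula in (A2) gives (2.5). □

**The upper bound**

*Lemma 1:* In regime (i), every admissible schedule satisfies $\Sigma_t\succeq\Pi_t$. Suppose further that $G$ does not depend on time, and that $M,\mu,V$ are multiples of $I$ with $\mu>M>0$. Put

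$$c=\frac{2(\mu-M)}V,\qquad \eta=\frac{4M(\mu-M)}V.$$

Then $\eta\le1$, and the schedule $cG$ satisfies $\Sigma_t=C_t\preceq\Pi_t/\eta$ in every model.

*Proof:* We use the following consequence of variation of constants. If $\dot\Xi=F\Xi+\Xi F^T+\Psi$, with $\Psi\succeq0$ and $\Xi_0\succeq0$, then $\Xi\succeq0$.

The matrix $V-\mu\mu^T$ is the covariance of $G\zeta-\mu\zeta$, so it is positive semidefinite. Put $L=CH^T\mu$. The difference $\Sigma-\Pi$ solves an equation of the above form, with $F=A-LH$ and

$$\Psi=(L-\Pi H^T)(L-\Pi H^T)^T+CH^T(V-\mu\mu^T)HC.$$

This proves the first claim. In the scalar case, $4M(\mu-M)\le\mu^2\le V$, so $\eta\le1$.

After replacing $G$ by $cG$, the moments satisfy $V=2(\mu-M)$ and $2M=\eta$. The difference $\Sigma-C$ then solves an equation of the above form with

$$\Psi=(V-2\mu+2M)CH^THC=0$$

and zero initial value. Hence $\Sigma=C$.

Finally, $\eta C$ solves (1.3) with $\eta Q$ and $\eta P_0$ in place of $Q$ and $P_0$. The difference $\Pi-\eta C$ therefore has $F=A-\frac12(\Pi+\eta C)H^TH$, $\Psi=(1-\eta)Q$ and initial value $(1-\eta)P_0$. So it is positive semidefinite. □

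*Lemma 2:* Equation (2.6) has a unique root in $(0,1)$. The moments of $g_*$ satisfy

$$V_*=2(\mu_*-M_*)=(1-\tau_q)/\rho_q,\qquad 2M_*=1/\rho_q. \tag{A3}$$

Moreover, $\rho_q>1$, and the limit in Theorem 1(c) holds.

*Proof:* For a radial $g$, the moments are the scalars $M=\mathbb Eg$, $\mu=\mathbb E[gR]$ and $V=\mathbb E[g^2R]$. For $g=(1-\tau/R)_+$, put

$$F(\tau)=\mu-(2-\tau)M=\mathbb E\Big[\frac{(R-1)^2-(1-\tau)^2}{R};\ R>\tau\Big].$$

Then $F(0+)=-1$ and $F(1)>0$. The integrand vanishes at $R=\tau$, so

$$F'(\tau)=2(1-\tau)\,\mathbb E[R^{-1};R>\tau]>0\quad\text{on }(0,1).$$

This gives the unique root. Since $g^2R=g(R-\tau)$, we have $V=\mu-\tau M$. At the root, $V_*=2(1-\tau_q)M_*=2(\mu_*-M_*)$, which is (A3). As $g_*$ is not constant, $V_*>\mu_*^2$. Hence $1/\rho_q=4M_*(\mu_*-M_*)/V_*<1$.

For the limit, put $Z=\sqrt{q/2}\,(R-1)$ and $z=\sqrt{q/2}\,(1-\tau)$. Then

$$\tfrac q2F(\tau)=\mathbb E[(Z^2-z^2)R^{-1};\ Z>-z].$$

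Fix $z>0$ and let $q\to\infty$. The variable $Z$ is asymptotically standard normal and has bounded fourth moments. Also $R\to1$ in probability, and $R^{-1}\le2$ on $\{Z>-z\}$ for large $q$. The expectation therefore tends to $(1-z^2)\Phi(z)-z\varphi(z)$.

This function has derivative $-2z\Phi(z)$, and it decreases from $1/2$ to $-\infty$. By the monotonicity of $F$, the rescaled roots $z_q=\sqrt{q/2}\,(1-\tau_q)$ converge to its zero $z_*$. In the same way,

$$\sqrt{q/2}\,M_*=\mathbb E[(Z+z_q)_+/R]\ \to\ z_*\Phi(z_*)+\varphi(z_*)=\Phi(z_*)/z_*.$$

The limit follows from $\rho_q=1/(2M_*)$. □

**The lower bound**

*Lemma 3:* Consider the test model with an admissible schedule $G$, in either regime. In regime (ii), keep the initial ensemble fixed. Let $G_\circ(\zeta)$ be a symmetric matrix function, not necessarily bounded, with

$$\mathbb E[G_\circ\zeta\zeta^TG_\circ]=vI.$$

Suppose that $\tau\in(0,1)$, that $\rho:=(1-\tau)/v\ge1$, and that for some $\Lambda\ge1$,

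$$2\int_0^t\mathbb E\big[\zeta^T(I-G_\circ)\,C_u\,G(u,\zeta)\,\zeta\big]du\le\tau q\log\big(\Lambda(1+s(t))\big),\qquad t\le T. \tag{A4}$$

Then

$$\int_0^T\operatorname{tr}\Sigma_t\,dt\ge\rho\mathcal L^*-\frac{q\rho}{1-\tau}\log(\rho\Lambda). \tag{A5}$$

*Proof:* Since $\Sigma_0\succeq pI$, equation (2.5) shows that $\Sigma_t\succ0$. It also gives

$$\frac d{dt}\log\det\Sigma=2aq+\mathbb E\big[\,|\Sigma^{-1/2}CG\zeta|^2-2\zeta^TCG\zeta\,\big].$$

Expanding $|\Sigma^{-1/2}CG\zeta-\Sigma^{1/2}G_\circ\zeta|^2\ge0$, we get

$$|\Sigma^{-1/2}CG\zeta|^2\ge2\zeta^TG_\circ CG\zeta-\zeta^TG_\circ\Sigma G_\circ\zeta.$$

The last term has mean $v\operatorname{tr}\Sigma$. Hence

$$\frac d{dt}\log\det\Sigma\ge2aq-2\,\mathbb E[\zeta^T(I-G_\circ)CG\zeta]-v\operatorname{tr}\Sigma.$$

Put $J(t)=q^{-1}\int_0^t\operatorname{tr}\Sigma_u\,du$. The arithmetic-geometric mean inequality gives $\dot J\ge(\det\Sigma)^{1/q}$. Integrate the last display, and use (A4) and $\dot s=pe^{2at}$. This yields

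$$\dot J\,e^{vJ}\ge\Lambda^{-\tau}\,\dot s\,(1+s)^{-\tau}. \tag{A6}$$

Let $\theta=1/(\rho\Lambda^\tau)\le1$. A second integration gives

$$e^{vJ(T)}\ge1+\theta\big((1+s(T))^{1-\tau}-1\big)\ge\frac{(1+s(T))^{1-\tau}}{\rho\Lambda}.$$

Taking logarithms and multiplying by $q/v$ proves (A5). □

**Proof of Theorem 1**

Part (a) follows from Lemma 1 and (A3), which give $c=1$ and $\eta=1/\rho_q$.

For part (b), equation (2.4) becomes $\dot C=2aC-2M(t)C^2$. The eigenvectors of $C$ are constant, and its largest eigenvalue is

$$\lambda_t=\frac{\lambda_0e^{2at}}{1+2\lambda_0\int_0^te^{2au}M(u)\,du}.$$

With $\Lambda=1+2\Gamma\lambda_0/p$, it follows that

$$\int_0^t2M\lambda\,du=\log\Big(1+2\lambda_0\int_0^te^{2au}M\,du\Big)\le\log\big(\Lambda(1+s(t))\big). \tag{A7}$$

Take $G_\circ=g_*I$ and $\tau=\tau_q$. Then $v=V_*$, and $\rho=\rho_q$ by (A3). By the definition of $g_*$,

$$0\le(1-g_*(\zeta))\,|\zeta|^2\le q\tau_q.$$

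Since $g\ge0$, this gives

$$\mathbb E[g(1-g_*)\zeta^TC\zeta]\le q\tau_q\lambda M.$$

Thus (A7) implies (A4), and (A5) holds. In regime (i), $\lambda_0=p$. In regime (ii), $\mathbb E\lambda_0\le\mathbb E\operatorname{tr}C_0\le qp$. In either case, Jensen's inequality gives $\mathbb E\log\Lambda\le\log(1+2q\Gamma)$. This proves (2.9).

For part (c), the price is at most $\rho_q$ by (a). For any fixed schedule, take $a=0$ and let $p\to\infty$ in (2.9). Then $\mathcal L^*\to\infty$, so the price is at least $\rho_q$. The remaining claims are in Lemma 2. □

**Proof of Theorem 2**

We work in regime (i). Each lower bound other than $1$ comes from Lemma 3 with $a=0$ and $p\to\infty$. The lower bound $1$ comes from Lemma 1. For scalar schedules, $C_t=\lambda_tI$ in the test model, and (A7) holds because $M$ is bounded and non-negative.

(a) Fix any $\tau\in(0,1)$ and take $G_\circ=(1-\tau)I$. The expectation in (A4) equals $\tau q\lambda M$, and $v=(1-\tau)^2$. The price is therefore at least $1/(1-\tau)$. Now let $\tau\to1$.

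(b) Suppose first that $q\ge3$. Put $y=\sqrt{2/q}$, $\tau=1-y$ and $g_\circ=1-\tau/R$. Since $\mathbb ER^{-1}=1/(1-y^2)$, the moments of $g_\circ$ are

$$M_\circ=\frac y{1+y},\qquad \mu_\circ=y,\qquad V_\circ=\frac{2y^2}{1+y}.$$

We have $(1-g_\circ)|\zeta|^2=\tau q$ identically. So the expectation in (A4) equals $\tau q\lambda M$, whatever the sign of $g$. Lemma 3 gives the lower bound

$$\frac{1-\tau}{V_\circ}=\frac{1+y}{2y}=\frac12\Big(1+\sqrt{q/2}\Big).$$

Conversely, the moments of the bounded schedules $\max(g_\circ,-\ell)$ tend to those of $g_\circ$ as $\ell\to\infty$, by dominated convergence. In Lemma 1 they give $\eta\to2y/(1+y)$, which matches the lower bound.

Now suppose that $q\le2$. Put

$$\psi=R^{-1}\mathbf 1\{1/\ell<R<1\},\qquad w=\mathbb E\psi,\qquad g=1-\frac{\psi}{2w}.$$

Then $w\to\infty$ as $\ell\to\infty$, while $\mathbb E[\psi R]\le1$ and $\mathbb E[\psi^2R]=w$. Hence $M=1/2$, $\mu\to1$ and $V\to1$. Lemma 1 applies with $\eta\to1$.

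(c) Let $g_1$ be the function (2.7) for one channel, and put $G_\circ=\operatorname{diag}(g_1(\zeta_1),\dots,g_1(\zeta_q))$. By independence and symmetry, its matrices (2.3) are $I$ times the one-channel moments. Lemma 1 shows that this schedule has ratio at most $\rho_1$.

Now let $G$ be any non-negative diagonal schedule. In the test model, $C$ remains diagonal. Each entry $C_{ll}$ satisfies (A7), with $M_{ll}$ in place of $M$ and a common $\Lambda$. Since $0\le(1-g_1(\zeta_l))\zeta_l^2\le\tau_1$, the expectation in (A4) is at most $\tau_1\sum_lC_{ll}M_{ll}$. Lemma 3 applies with $\tau=\tau_1$ and $\rho=\rho_1$.

(d) The matrix (2.10), set equal to $I$ at $\xi=0$, is bounded, even and positive semidefinite. It satisfies $G\zeta=\zeta$, so $\mu=V=I$. By isotropy,

$$M=\Big(\frac1q+\frac{q-2}{2(q-1)}\cdot\frac{q-1}q\Big)I=\tfrac12I.$$

Lemma 1 applies with $c=\eta=1$. □

**Proof of Theorem 3**

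Write $\tau=\tau_q$. For a radial $g\ge0$ and $\lambda,w>0$, expand $\mathbb E[R(\lambda g-wg_*)^2]\ge0$ and use $Rg_*\ge R-\tau$. This gives

$$\lambda^2V/w-2\lambda\mu\ge-2\tau\lambda M-V_*w. \tag{A8}$$

Fix $\epsilon>0$ and put $w_t=(|D_t|^2+\epsilon)/(q-2)$. By Itô's formula, the drift of $\log w_t$ is

$$-\frac{2\lambda\mu|D|^2}{|D|^2+\epsilon}+\lambda^2V\Big(\frac q{|D|^2+\epsilon}-\frac{2|D|^2}{(|D|^2+\epsilon)^2}\Big)\ \ge\ -2\lambda\mu+\frac{\lambda^2V}{w_t}.$$

The martingale part has a bounded integrand. The bound (A7) holds pathwise, with $\Lambda=1+2\Gamma$ and $s(t)=pt$. Combining it with (A8) and Jensen's inequality, we obtain

$$\log\mathbb Ew_t\ge\mathbb E\log w_0-\tau\log\big(\Lambda(1+pt)\big)-V_*\int_0^t\mathbb Ew_u\,du.$$

Also $\mathbb E\log w_0\ge-\log\mathbb E\big[(q-2)/|D_0|^2\big]=\log p$. Let $\epsilon\to0$. Then $J(t)=(q-2)^{-1}\int_0^t\mathbb E|D_u|^2du$ satisfies (A6) with $v=V_*$. The end of the proof of Lemma 3 gives the claim. □

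*Remark (bounded observation functions):* The a-priori bound in [1] assumes a bounded observation function $h$. That assumption does not remove the obstruction.

The proofs of Proposition 1 and Theorem 1(b) use only the mean and covariance of the prior. Take $a=0$ and a compactly supported prior with covariance $pI$. The optimal filter then has loss at most $\mathcal L^*$, which is the loss of the best linear filter.

Given $\epsilon>0$, choose $b$ such that the limit law satisfies $\int_0^T\mathbb E\min(|D_t|^2,b)\,dt\ge\mathcal L-\epsilon$. The variables $\max_i|D_i|$ and $\max_i|C_i|$ are tight. While $C_i$ is bounded, each step multiplies the deviations from the mean by a matrix $I+O(\Delta t)$. Moreover, $\max_i\sqrt{\Delta t}\,|\xi_i|\to0$ in probability. So there is a ball, containing the support of the prior, that holds all particles and inner iterates with probability at least $1-\epsilon/(bT)$ for small $\Delta t$.

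Replace $h(x)=x$ by a bounded smooth function that agrees with it on this ball. In the algorithm, use the sample cross-covariance of $x$ and $h(x)$ as the gain, as in [1]. The data and the optimal filter are unchanged. The run of the algorithm is unchanged outside the exceptional event. The lower limit of its integrated mean square error is therefore at least the right-hand side of (2.9) minus $2\epsilon$.
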